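# Guaranteed Sensitivity and Specificity With Asymptotic Test-Set Precision for Overlapping Classes, Without Smoothness Assumptions

Claude

*Autonomous unpublished manuscript*

***Abstract*—Carè, Ramponi and Campi introduced a classifier made of balls whose sensitivity and specificity can be certified from the training set alone. We give new certificates for the same classifier. They hold in finite samples whenever the features have a density, and they are never weaker than the original ones. If the classes overlap and the features have a finite logarithmic moment of order equal to the dimension, the new certificates agree to first order with the Clopper–Pearson limits for an independent test set as large as the training set. Here the dimension, tuning and confidence are fixed, and the sample size grows. No smoothness is assumed. For every distribution with a density, we also find the limiting sensitivity and specificity in closed form. Finally, we prove that no monotone bound based only on the class size and the number of support points, and valid in all dimensions, attains test-set precision on all the distributions above, even up to a constant factor.**

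***Index Terms*—Pattern recognition and classification; Statistical learning; Distribution-free certification**

## I. Introduction

A diagnostic classifier can err in two ways, usually at very different costs. It is therefore judged by its *sensitivity* and its *specificity*, the probabilities of a correct answer on a positive and on a negative case. The standard way to certify them is to reserve a test set and compute Clopper–Pearson limits [8]. When labelled cases are expensive, one would rather use every case both to train and to certify.

Building on the Guaranteed Error Machine [5], Carè, Ramponi and Campi [7] showed that this is possible. Their algorithm covers the feature space with balls of alternating labels and counts the "support" points of each class. Their Theorem 2.1 bounds each conditional error by a Beta quantile. The formula is essentially that of a test set, except that the confidence parameter $\beta$ is divided by the class size $m$. This enlarges the safety margin from order $1/\sqrt m$ to order $\sqrt{(\ln m)/m}$.

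Later work has reduced this price for general learning schemes. Campi and Garatti [6] obtained bounds for stable compression schemes, and in [11] they removed the logarithm from the margin. Calafiore [4, Theorem 1] determined, for ordered decision rules, the exact worst-case confidence of any nondecreasing bound expressed through the observed complexity. It is a boundary-crossing probability for uniform order statistics. In [3] he also showed how additional knowledge of the law of the complexity, for instance from a simulator, can be exploited. Central limit theorems for cross-validation [2] give asymptotically exact intervals under stability conditions, but no distribution-free guarantee in finite samples.

In this paper we remove the price altogether, to first order, for the classifier of [7], and we keep the finite-sample guarantee. Throughout, the features are assumed to have a density. There are three results.

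1. Theorem 2.1 gives certificates that are always valid and never weaker than those of [7]. For overlapping classes with a finite logarithmic moment, they asymptotically have the margin of an independent test set, including the constant.
2. Theorem 2.2 gives the limits of the two conditional errors and a joint central limit theorem. With symmetric tuning, the limiting total error is that of the nearest-neighbour rule [9].
3. Theorem 4.1 shows that the first result is out of reach of any monotone, dimension-free function of the class size and the support count. This is the form of the bounds in [4], [6], [7], [11].

The method uses a vanishing fraction of the training set to predict the support count, and spends almost all of $\beta$ near the prediction. Aiming a bound with part of the sample is familiar from PAC-Bayes theory [1]. The difficulty here is that, without smoothness, no convergence rate is available to say how accurate the prediction is. We show that the geometry of the balls allows its accuracy to be assessed from the data.

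## II. The proposed certification algorithm

Let $(\mathbf x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i=1,\dots,N$, with $N\ge4$, be independent with a common distribution. For $y=0,1$, assume that the measure $\mu_y=\mathsf P[\mathbf x_1\in\cdot\,,\ y_1=y]$ has a density $f_y$ and total mass $\pi_y>0$. Put $\mu=\mu_0+\mu_1$, and let $N_y$ be the number of points with label $y$. The classes *overlap* if $f_0f_1>0$ on a set of positive volume.

We first recall the classifier. It depends on positive integers $c_0,c_1$ and on a fixed initial pair $(\mathbf x^*,y^*)$. If this pair is an extra observation, we condition on it.

**Algorithm A** (from [7]). Set $v_1=\mathbf x^*$ and $\ell_1=y^*$. In round $t=1,2,\dots$, consider the training points with label $1-\ell_t$ that lie outside $B_1\cup\dots\cup B_{t-1}$.

1) If there are at least $c_{1-\ell_t}$ of them, *collect* the $c_{1-\ell_t}$ nearest to $v_t$, and call the farthest of these $v_{t+1}$. Let $B_t$ be the open ball with center $v_t$ and radius $r_t=|v_{t+1}-v_t|$. Continue with $\ell_{t+1}=1-\ell_t$.
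2) Otherwise collect all of them, set $B_t=\mathbb R^d$ and $T=t$, and stop.

The prediction $\hat y(\mathbf x)$ is the label $\ell_t$ of the first ball containing $\mathbf x$. The collected points with label $y$ form the support set $\mathscr S_y$. Write
$$s_y=\operatorname{card}\mathscr S_y,\qquad \mathbf k_y=s_y+\mathbb 1\{\ell_T\ne y\},\qquad A_y=\{\hat y\ne y\},\qquad R_y=\mu_y(A_y)/\pi_y .$$
The specificity is $1-R_0$ and the sensitivity is $1-R_1$.

Let $U_{(1)}<\dots<U_{(m)}$ be the order statistics of $m$ independent uniform variables on $(0,1)$, with $U_{(0)}=0$ and $U_{(m+1)}=1$. For $1\le k\le m$, define the Beta quantile $b(k,m,\alpha)\in[0,1]$ by $\mathsf P[U_{(k)}>b(k,m,\alpha)]=\alpha$. Set $b=0$ for $k=0$ and $b=1$ for $k=m+1$. Given $\beta_0,\beta_1\in(0,1)$, the certificates of [7] are
$$\varepsilon_y=b(\mathbf k_y,N_y,\beta_y/N_y).$$

For $W\subseteq\{1,\dots,m\}$, let
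$$\Gamma(m,W,\alpha)=\mathsf P\big[U_{(k)}>b(k,m,\alpha)\text{ for some }k\in W\big].$$
This function is continuous and nondecreasing in $\alpha$, and is at most $\alpha\operatorname{card}W$. It can be computed exactly by recursion [4], [15]. For nonnegative integrable $g_0,g_1$, define (with $0/0=0$)
$$\kappa(g_0,g_1)=\int\frac{g_0g_1}{c_1g_0+c_0g_1}\,d\mathbf x .$$

**Algorithm C**

1) Run Algorithm A on all $N$ pairs.
2) For $K=\lceil\ln N\rceil,\lceil\ln N\rceil-1,\dots,2$, do the following.

   a) Call the first $n=\lfloor N/K\rfloor$ pairs the *pilot*. Let $h$ and $w$ be the largest integer powers of $2$ not exceeding $N^{-1/(2d)}$ and $K^{-d-1}N^{-1/d}$, respectively. Divide $\Lambda=[-K,K)^d$ into *coarse* cubes of side $h$, and each of these into $q=(h/w)^d$ *fine* cubes of side $w$.

   b) Let $n_{y,Q}$ be the number of pilot points with label $y$ in the coarse cube $Q$. Let $O$ be the number of pairs (fine cube, label) occupied by the pilot. Compute
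   $$\hat\chi=\frac1n\Big(\sum_{y,Q}q\big(1-(1-1/q)^{n_{y,Q}}\big)-O\Big).$$

   c) If $\hat\chi\le2^{-K}$ or $K=2$, set $\hat K=K$ and leave the loop, keeping the current pilot and cubes.
3) Let $\hat g_y$ equal $\min\{\hat K,\ n_{y,Q}/(nh^d)\}$ on each coarse cube $Q$, and $0$ outside $\Lambda$. Set
$$\hat\kappa=\kappa(\hat g_0,\hat g_1),\qquad \delta=\Big(1-\int(\hat g_0+\hat g_1)\,d\mathbf x+\frac1{\hat K}\Big)^{1/2}.$$
4) For $y=0,1$, let $M_y$ be the number of points with label $y$ outside the pilot, and let $j_y-1$ be the number of these that belong to $\mathscr S_y$. If $M_y=0$, output $\bar\varepsilon_y=\varepsilon_y$. Otherwise set
$$W_y=\Big\{1\le k\le M_y:\ \Big|\frac k{M_y}-\frac{c_y\hat\kappa N}{N_y}\Big|\le\delta\Big\},\qquad \gamma_y=\Gamma\Big(N_y,\{1,\dots,N_y\},\frac{\beta_y}{N_y}\Big).$$
Let $\alpha_y$ be the largest $\alpha\in[0,\beta_y]$ with $\Gamma(M_y,W_y,\alpha)\le\beta_y-\gamma_y$, and output
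$$\bar\varepsilon_y=\begin{cases}\min\{\varepsilon_y,\ b(j_y,M_y,\alpha_y)\}&\text{if }j_y\in W_y,\\ \varepsilon_y&\text{otherwise.}\end{cases}$$

The classifier is unchanged, and the pilot takes part in its training. The statistic $\hat\chi$ measures the roughness of the densities: it is the expected gain in occupied cells, per point, if each pilot point were moved uniformly within its coarse cube. The pilot grows until the roughness test is passed, and then predicts a window $W_y$ for the support count.

Let $z_\beta$ be the upper $\beta$-quantile of the standard normal law, and put
$$\rho_y=\frac{c_y}{\pi_y}\,\kappa(f_0,f_1),\qquad\sigma_y=\sqrt{\rho_y(1-\rho_y)} .$$
We always have $\rho_y<1$, and $\rho_y>0$ exactly when the classes overlap. In asymptotic statements, $N\to\infty$ while the distribution, the initial pair, $c_0,c_1,\beta_0$ and $\beta_1$ stay fixed.

*Theorem 2.1:*

(i) For every $N\ge4$ and every distribution as above, $\bar\varepsilon_y\le\varepsilon_y$ and
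$$\mathsf P[R_y>\bar\varepsilon_y\mid N_0,N_1]\le\beta_y,\qquad y=0,1 .$$
In particular, both certificates hold with confidence at least $1-\beta_0-\beta_1$.

(ii) If the classes overlap and $\mathsf E[(\ln(1+|\mathbf x_1|))^d]<\infty$, then
$$\bar\varepsilon_y=b(\mathbf k_y,N_y,\beta_y)+o_P(N^{-1/2})=\frac{\mathbf k_y}{N_y}+\frac{z_{\beta_y}\sigma_y+o_P(1)}{\sqrt{N_y}},\tag{1}$$
and $\mathsf P[R_0\le\bar\varepsilon_0,\ R_1\le\bar\varepsilon_1]\to(1-\beta_0)(1-\beta_1)$. □

Thus $\beta_y/N_y$ is replaced, to first order, by $\beta_y$. The number $b(\mathbf k_y,N_y,\beta_y)$ is the Clopper–Pearson limit for $\mathbf k_y-1$ errors on $N_y$ fresh cases. The proof uses the next result, which needs neither overlap nor moments.

*Theorem 2.2:* For every distribution as above, $R_y\to\rho_y$ in probability. Moreover, the variables $\sqrt{N_y}\,(R_y-\mathbf k_y/N_y)$, $y=0,1$, converge jointly in law to independent centered normal variables with variances $\sigma_y^2$. □

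The limits depend on the tuning only through $c_0/c_1$. For $c_0=c_1$, the total error tends to $2\int f_0f_1/(f_0+f_1)$, the Cover–Hart value [9]. For overlapping classes, Theorem 2.2 also shows that no valid certificate satisfies the last expansion in (1) with a constant smaller than $z_{\beta_y}$.

## III. Proof of the main theorem

Below, $C$ denotes constants that depend only on $d$. Almost surely the points $\mathbf x^*,\mathbf x_1,\dots,\mathbf x_N$ are in *general position*: they are distinct, and no two are equidistant from a third. By Fubini's theorem this remains true after conditioning on almost any values of some of them. The centers $v_2,\dots,v_T$ are distinct training points, so $T\le N+1$.

We use the standard fact that the uniform empirical and quantile processes converge weakly to a Brownian bridge [17]. We also use the inequality $\mathsf P[\sup_u|F_m(u)-u|>t]\le2e^{-2mt^2}$ for the uniform empirical distribution function [14]. Integrating it gives
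$$\mathsf E\sup_u|F_m(u)-u|\le m^{-1/2}.\tag{2}$$

### A. Uniform marks and proof of Theorem 2.1(i)

The first lemma adapts the statistically equivalent blocks of Tukey [18] and Fraser [10] to two samples, some of whose points are held fixed.

*Lemma 3.1:* Fix all labels and some feature vectors. Let the remaining, *free*, vectors be independent, those with label $y$ having a law $\mathsf P_y$ with a density. Assume that general position holds almost surely. Then the free points can be given independent uniform marks $U_i$ such that, almost surely, for every free point with label $y$,
$$\mathbf x_i\in\mathscr S_y\iff U_i\le\mathsf P_y(A_y).\tag{3}$$
If all points are free, then also $\mathsf P_y(A_y)\le U_{(\mathbf k_y)}$, the order statistic being taken among the marks of class $y$.

*Proof:* Let $V_t=B_1\cup\dots\cup B_t$ and
$$G_{y,t}=\bigcup_{s\le t,\ \ell_s\ne y}(\bar B_s\setminus V_{s-1}),\qquad a_{y,t}=\mathsf P_y(G_{y,t}).$$
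These objects are kept constant after round $T$. The points with label $y$ collected in the first $t$ rounds are exactly those in $G_{y,t}$. Let $\mathcal F_t$ be generated by the indices and values of the free points collected in these rounds.

Inserting or deleting a point with label $y$ outside $G_{y,t}$ does not change the first $t$ rounds. Indeed, rounds with label $y$ ignore it, and in every other round it is either already covered or outside the closed ball. Hence $\mathcal F_t$ determines these rounds.

For the same reason, a set $I$ of free indices is the collected set if and only if two conditions hold. First, the run on the fixed points and $(\mathbf x_i)_{i\in I}$ collects all of $I$ within $t$ rounds. Second, every other free point avoids the set $G_{y,t}$ of that run corresponding to its label. Given $(\mathbf x_i)_{i\in I}$, this is a product event. Therefore, given $\mathcal F_t$, the uncollected free points are independent with laws $\mathsf P_y(\cdot\mid G_{y,t}^c)$.

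Define the $\mathcal F_t$-measurable function
$$\psi_t(\mathbf x)=\arctan|\mathbf x-v_{t+1}|+2\cdot\mathbb 1_{V_t}(\mathbf x),$$
taking $v_{t+1}=0$ for $t\ge T$. Its level sets are null. At time $t$, give an uncollected free point with label $y$ the mark
$$U_i^t=a_{y,t}+\mathsf P_y\{\mathbf x\notin G_{y,t}:\ \psi_t(\mathbf x)\le\psi_t(\mathbf x_i)\}.$$
A point collected in round $t+1$ keeps the mark $U_i^t$ at all later times. Given $\mathcal F_t$, the marks of the uncollected points are independent and uniform on $(a_{y,t},1)$. In particular, the vector $U^0$ has independent uniform coordinates.

The set $G_{y,t+1}\setminus G_{y,t}$ is either empty or a sublevel set of $\psi_t$ within $G_{y,t}^c$. So a point that is still uncollected after round $t+1$ satisfies
$$U_i^t=a_{y,t+1}+\mathsf P_y\{\mathbf x\notin G_{y,t+1}:\ \psi_t(\mathbf x)\le\psi_t(\mathbf x_i)\}.$$
Given $\mathcal F_{t+1}$, these coordinates of $U^t$ are independent and uniform on $(a_{y,t+1},1)$, exactly like those of $U^{t+1}$. The other coordinates of the two vectors coincide and are $\mathcal F_{t+1}$-measurable. Thus $U^t$ and $U^{t+1}$ have the same law.

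Take $U=U^{N+1}$. Collected points have marks at most $a_{y,T}$, and the others almost surely have larger marks. Since spheres are null, $a_{y,T}=\mathsf P_y(A_y)$. This proves (3).

Now let all points be free. If $\ell_T\ne y$, then $\mathbf k_y=s_y+1$ and the last claim follows from (3). If $\ell_T=y$ and no ball has label $1-y$, then $A_y$ is empty. In the remaining case, the boundary point of the last ball with label $1-y$ has mark $a_{y,T}$, so $\mathsf P_y(A_y)=U_{(s_y)}=U_{(\mathbf k_y)}$. □

*Proof of Theorem 2.1(i):* Condition on all labels and take $\mathsf P_y=\mu_y/\pi_y$. With all points free, Lemma 3.1 shows that $R_y>\varepsilon_y$ has probability at most $\gamma_y\le\beta_y$, and probability zero if $N_y=0$.

The pilots in step 2 are nested and increasing. Hence the event $\{\hat K=K\}$, and on it $W_y$ and $\alpha_y$, are determined by the labels and the first $\lfloor N/K\rfloor$ feature vectors. Fix these vectors and apply Lemma 3.1 again. By (3), $R_y\le U_{(j_y)}$ among the $M_y$ marks of class $y$. Thus the event
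$$\{j_y\in W_y,\ R_y>b(j_y,M_y,\alpha_y)\}$$
has conditional probability at most $\Gamma(M_y,W_y,\alpha_y)\le\beta_y-\gamma_y$. Averaging over the pilot and adding the two failure probabilities proves the claim. □

### B. Local balance and proof of Theorem 2.2

Each center lies outside all earlier balls. Consequently,
$$\text{the centers of the balls of radius at least }r\text{ are at mutual distances at least }r.\tag{4}$$
As in the packing arguments for nearest-neighbour rules [13], this forces most balls to be small.

Fix an integer $K\ge1$, a power of two $h\le1$, and $r\in(0,1]$. Let $\mathcal Q$ be the partition of $\Lambda=[-K,K)^d$ into cubes of side $h$. Let $L$ be the set of $\mathbf x\in\mathbb R^d$ whose closed $2r$-neighbourhood is not contained in a single cube of $\mathcal Q$. Note that $\Lambda^c\subseteq L$.

*Lemma 3.2:* Let $\nu_0,\nu_1$ be measures with densities $g_0,g_1$ that are constant on each cube of $\mathcal Q$ and vanish outside $\Lambda$. Put
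$$D=\mu(\Lambda^c)+\sum_y\sum_{Q\in\mathcal Q}|\mu_y(Q\cap A_y)-\nu_y(Q\cap A_y)|.$$
There is a random variable $\xi\ge0$ such that, for $y=0,1$,
$$\Big|\frac{\pi_yR_y}{c_y}-\kappa(g_0,g_1)\Big|\le2D+2\mu(L)+\xi,\qquad \mathsf E\,\xi\le C\Big(\sqrt{\frac{\operatorname{card}\mathcal Q}N}+\frac{(K/r)^d}N\Big).$$

*Proof:* Write $s_{y,Q}=\operatorname{card}(\mathscr S_y\cap Q)$. We first compare these counts with probabilities. Suppose $\mu_y(Q)>0$. Condition on the labels, on which $m$ points have label $y$ and lie in $Q$, and on all other feature vectors. The $m$ free points have law $\mu_y(\cdot\cap Q)/\mu_y(Q)$. By (3) and (2),
$$\mathsf E\Big|s_{y,Q}-m\,\frac{\mu_y(Q\cap A_y)}{\mu_y(Q)}\Big|\le\mathsf E\sqrt m .$$
Since $m$ is binomial with mean $N\mu_y(Q)$,
$$\mathsf E|s_{y,Q}-N\mu_y(Q\cap A_y)|\le2\sqrt{N\mu_y(Q)} .\tag{5}$$
This is trivial when $\mu_y(Q)=0$.

Next, group the bounded balls into pairs $(B_1,B_2),(B_3,B_4),\dots$. Each pair collects $c_0$ points with label 0 and $c_1$ points with label 1. If both radii are less than $r$, all these points are within $2r$ of the second center. If moreover that center is not in $L$, they lie in one cube, and the pair contributes nothing to
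$$\Sigma=\sum_Q|s_{0,Q}/c_0-s_{1,Q}/c_1| .$$
Every other pair contains a ball centered in $L$, or a ball centered in $\Lambda$ with radius at least $r$. By (4), there are at most $C(K/r)^d$ balls of the second kind. Each such pair contributes at most 2, and each of the at most two unpaired balls contributes at most 1. Hence
$$\Sigma\le2\operatorname{card}\{i:\mathbf x_i\in L\}+C(K/r)^d .$$
The count on the right has mean $N\mu(L)$ and variance at most $N$. Summing (5) by the Cauchy–Schwarz inequality, we obtain
$$\sum_Q\Big|\frac{\mu_0(Q\cap A_0)}{c_0}-\frac{\mu_1(Q\cap A_1)}{c_1}\Big|\le2\mu(L)+\xi,\tag{6}$$
with $\xi$ as stated. Replacing $\mu_y$ by $\nu_y$ increases the left side by at most $D$.

Finally, fix $Q$. Let $u_y=\nu_y(Q)/c_y$, and let $\theta$ be the fraction of the volume of $Q$ occupied by $A_0$. Since $A_1=A_0^c$, the two numbers $\nu_y(Q\cap A_y)/c_y$ are $u_0\theta$ and $u_1(1-\theta)$. If $u_0+u_1>0$, the contribution of $Q$ to $\kappa(g_0,g_1)$ is
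$$\frac{u_0u_1}{u_0+u_1}=\frac{u_1}{u_0+u_1}\,u_0\theta+\frac{u_0}{u_0+u_1}\,u_1(1-\theta),$$
which lies between them. Otherwise all three numbers vanish. Summing over $Q$ and using (6) gives
$$|\nu_y(A_y)/c_y-\kappa(g_0,g_1)|\le D+2\mu(L)+\xi .$$
Since $|\pi_yR_y-\nu_y(A_y)|\le D$, the lemma follows. □

*Proof of Theorem 2.2:* The partial derivatives of $(a,a')\mapsto aa'/(c_1a+c_0a')$ lie in $[0,1]$. So $\kappa$ is 1-Lipschitz in each argument for the $L^1$ norm.

Given $\eta>0$, choose $K,h,g_0,g_1$ as in Lemma 3.2 with $\sum_y\|f_y-g_y\|_1<\eta$. Then $D<\eta$ and $\mu(\Lambda^c)<\eta$. Faces of cubes are null, so $\mu(L)<\eta$ for small $r$. Lemma 3.2 gives
$$\limsup_{N\to\infty}\mathsf E\,|\pi_yR_y/c_y-\kappa(f_0,f_1)|\le5\eta .$$
Hence $R_y\to\rho_y$ in probability.

Now apply Lemma 3.1 with all points free, and let $F_y$ be the empirical distribution function of the marks of class $y$. By (3), $s_y/N_y=F_y(R_y)$. The two processes $\sqrt{N_y}\,(F_y(u)-u)$ converge jointly to independent Brownian bridges. These have continuous paths, and $R_y$ converges to the constant $\rho_y$. So the values of the processes at $u=R_y$ converge jointly to the values of the bridges at $\rho_y$. As $|\mathbf k_y-s_y|\le1$, the theorem follows. □

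### C. Accuracy of the pilot

*Lemma 3.3:* If $\mathsf E[(\ln(1+|\mathbf x_1|))^d]<\infty$, then $\hat K\to\infty$ and $\delta\to0$ in probability. Moreover, with probability tending to one,
$$|\pi_yR_y/c_y-\hat\kappa|\le C\delta^2,\qquad y=0,1 .$$

*Proof:* Consider the objects of steps 2 and 3 for every $K\in\{2,\dots,\lceil\ln N\rceil\}$, whether or not the loop stops there. Since $N\ge e^{K-1}$, any negative power of $N$ is at most a constant times any negative power of $K$.

Let $\bar f_y$ be obtained by averaging $f_y$ over the cubes of the grid of side $h$ in $\mathbb R^d$. As $h\to0$, we have $\|\bar f_y-f_y\|_1\to0$. Let $\nu_y$ have density $g_y=\min\{K,\bar f_y\}\mathbb 1_\Lambda$. Put
$$\nu=\nu_0+\nu_1,\qquad \tau=1-\nu(\Lambda),\qquad \chi=\mathsf E\hat\chi .$$
We shall apply Lemma 3.2 to these measures, with $r=N^{-3/(4d)}$.

*Step 1: sampling errors.* There are at most $CK^d\sqrt N$ coarse cubes, and $n\ge N/(2K)$. Each of
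$$\xi,\qquad\sum_y\|\hat g_y-g_y\|_1,\qquad|\hat\chi-\chi|\tag{7}$$
has expectation at most $CK^dN^{-1/4}$. For the first, use Lemma 3.2. For the second, sum the bounds $\mathsf E|n_{y,Q}/n-\mu_y(Q)|\le\sqrt{\mu_y(Q)/n}$. For the third, changing one observation changes $\hat\chi$ by at most $2/n$, so its variance is at most $2/n$ by the Efron–Stein inequality.

The moment assumption gives $N\,\mathsf P[|\mathbf x_1|>\exp(N^{1/d})]\to0$. By Markov's inequality and a union bound, the following event $\mathcal E$ has probability tending to one: the variables (7) are at most $N^{-1/5}$ for all $K$, and every center satisfies $|v_t|\le\exp(N^{1/d})$.

*Step 2: what the roughness test measures.* We use an occupancy argument related to the coincidence test of [16]. For a fine cube $F$ in a coarse cube $Q$ and a label $y$, write $p=\mu_y(F)$ and $\bar p=\mu_y(Q)/q$. With $\varphi(t)=1-(1-t)^n$, the binomial generating function gives
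$$n\chi=\sum_{y,F}\big(\varphi(\bar p)-\varphi(p)\big).$$
Since $\varphi$ is $n$-Lipschitz, $\chi\le\sum_y\|\bar f_y-f_y\|_1\to0$. Every fixed $K$ therefore passes the test with probability tending to one. This proves $\hat K\to\infty$.

For a bound in the other direction, note that the terms $\varphi'(\bar p)(p-\bar p)$ sum to zero in each coarse cube. Taylor's formula then yields
$$n\chi=\sum_{y,F}\int_p^{\bar p}(t-p)\,|\varphi''(t)|\,dt,$$
and every term is nonnegative. We have $\nu_y(F)\le\bar p$ and $\nu_y(F)\le Kw^d\le1/n$. Also $|\varphi''|\ge n^2/6$ on $[0,1/n]$. Hence each term is at least $n^2(\nu_y(F)-p)_+^2/12$. There are at most $CK^{d(d+2)}N$ terms, so the Cauchy–Schwarz inequality gives
$$\omega:=\sum_{y,F}(\nu_y(F)-\mu_y(F))_+\le C\sqrt{K^{(d+1)^2}\chi}.$$
On $\mathcal E$, any $K$ that passes the test has $\chi\le2^{-K}+N^{-1/5}$, and therefore
$$\omega\le C/K.\tag{8}$$

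*Step 3: the classifier is constant on most fine cubes.* We work on $\mathcal E$ and consider the spheres $\partial B_t$ that meet $\Lambda$.

Among those with $|v_t|\le2\sqrt d\,K$, property (4) shows that the $j$th largest value of $\min\{r_t,K\}$ is at most $CKj^{-1/d}$. The others have $r_t\ge|v_t|/2$. By (4), at most $C$ of them have their center in any one shell $2^i\le|v|<2^{i+1}$, so there are at most $CN^{1/d}$ of them. Summing over both groups,
$$\sum_t\min\{r_t,K\}^{d-1}\le CK^{d-1}N^{1/d}.$$

A sphere is a union of $2d$ graphs of $C$-Lipschitz functions over subsets of the coordinate hyperplanes. Thus $\partial B_t$ meets at most $C(1+\min\{r_t,K\}/w)^{d-1}$ fine cubes. The fine cubes met by some sphere consequently have total volume at most
$$C\big(Nw^d+K^{d-1}N^{1/d}w\big)\le CK^{-2}.$$
The fine cubes that meet $L$ have total volume at most
$$CK^d(r+w)/h\le CK^dN^{-1/(4d)}\le CK^{-2}.$$
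Let $G$ be the union of the remaining fine cubes. On each of them $\hat y$ is constant. Since $\nu$ has density at most $2K$,
$$\nu(\Lambda\setminus G)\le C/K.\tag{9}$$

*Step 4: conclusion.* The definitions of $\tau$ and $\omega$ give
$$\mu(G^c)\le\tau+\nu(\Lambda\setminus G)+\omega,\qquad\sum_{y,F}|\mu_y(F)-\nu_y(F)|\le\tau+2\omega .$$
Furthermore $L\subseteq G^c$, and each set $G\cap Q\cap A_y$ is a union of fine cubes. So
$$\mu(L)\le\mu(G^c),\qquad D\le\mu(G^c)+\nu(\Lambda\setminus G)+\tau+2\omega .$$
By (8), (9) and Lemma 3.2, on $\mathcal E$ every $K$ that passes the test satisfies
$$|\pi_yR_y/c_y-\kappa(g_0,g_1)|\le C(\tau+1/K).$$
By the bound on (7), we may replace $g_y$ by $\hat g_y$, both in $\kappa$ and in $\tau$, at the cost of a larger $C$. The value $\hat K$ passes the test whenever $\hat K>2$. This proves the stated inequality.

Finally, by Jensen's inequality,
$$\tau\le1-\sum_y\int_{[-K,K)^d}\min\{K,f_y\}\,d\mathbf x .$$
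The right side does not depend on $N$ and tends to zero as $K\to\infty$. Since $\hat K\to\infty$, we get $\delta\to0$. □

### D. Calibration and proof of Theorem 2.1(ii)

*Lemma 3.4:* Let $\rho,\beta\in(0,1)$ and $m\to\infty$.

(a) If $k/m\to\rho$ and $\alpha\to\beta$, then $b(k,m,\alpha)=k/m+\big(z_\beta\sqrt{\rho(1-\rho)}+o(1)\big)/\sqrt m$.

(b) If $W\ne\varnothing$ and $\max_{k\in W}|k/m-\rho|\to0$, then $\Gamma(m,W,\beta)\to\beta$.

(c) $\Gamma(m,\{1,\dots,m\},\beta/m)\to0$.

*Proof:* By the convergence of the quantile process, $\sqrt m\,(U_{(k)}-k/m)$ is asymptotically centered normal with variance $\rho(1-\rho)$. This gives (a). The oscillation of these variables over $k\in W$ tends to zero in probability, which together with (a) gives (b).

For (c), fix $\theta\in(0,1/2)$ and an integer $l\ge1$. The indices outside $[\theta m,(1-\theta)m]$ contribute at most $(2\theta+o(1))\beta$. Split the others into at most $m/l+1$ blocks of at most $l$ consecutive indices.

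For a block starting at $j$, let $u=b(j,m,\beta/m)$ and let $X$ be binomial with parameters $m,u$. Then $\mathsf P[X<j]=\beta/m$. Since $b$ increases with $k$, a crossing in the block has probability at most $\mathsf P[X<j+l]$.

Hoeffding's inequality [12] and the identity $\mathsf P[X<j]=\beta/m$ force $u-j/m\to0$, uniformly over the blocks. Hence
$$\frac{\mathsf P[X=i+1]}{\mathsf P[X=i]}=\frac{(m-i)u}{(i+1)(1-u)}\to1\quad\text{uniformly for }|i-j|\le l .$$
It follows that $\mathsf P[j\le X<j+l]=(1+o(1))\,\mathsf P[j-l\le X<j]$. Each block thus contributes at most $(2+o(1))\beta/m$. The upper limit in (c) is at most $2\theta\beta+2\beta/l$, which is arbitrarily small. □

*Proof of Theorem 2.1(ii):* Since $\hat K\to\infty$ and $N_y/N\to\pi_y$, we have $M_y/N_y\to1$ in probability.

We first compare the two support counts. Among the first $\lfloor N/K\rfloor$ points, let $n_y(K)$ have label $y$, and let $s_y(K)$ belong to $\mathscr S_y$. Algorithm A does not depend on the order of the data. So, given the labels and the unordered feature sets of the two classes, $s_y(K)$ is hypergeometric. Hoeffding's inequality for sampling without replacement [12] gives, for $\eta>0$,
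$$\mathsf P\big[|s_y(K)-n_y(K)s_y/N_y|>\eta\sqrt N\big]\le2e^{-2\eta^2K}.$$
The right side is summable in $K$, and $\hat K\to\infty$. Therefore
$$\frac{j_y-1}{M_y}-\frac{s_y}{N_y}=\frac{n_y(\hat K)s_y/N_y-s_y(\hat K)}{M_y}=o_P(N^{-1/2}).\tag{10}$$

By (10), Theorem 2.2 and Lemma 3.3,
$$\frac{j_y}{M_y}-\frac{c_y\hat\kappa N}{N_y}=O_P(\delta^2+N^{-1/2}).$$
This is $o_P(\delta)$, because $\delta\to0$ and $\delta^2\ge1/\lceil\ln N\rceil$. Thus $j_y\in W_y$ with probability tending to one, and $W_y/M_y$ shrinks to the point $\rho_y\in(0,1)$.

Apply Lemma 3.4 along almost surely convergent subsequences. Part (c) gives $\gamma_y\to0$. By part (b), every fixed $\alpha\in(0,\beta_y)$ is eventually admissible in step 4, so $\alpha_y\to\beta_y$ in probability. Part (a) and (10) now show that both $b(j_y,M_y,\alpha_y)$ and $b(\mathbf k_y,N_y,\beta_y)$ have the expansion on the right of (1). Since $\varepsilon_y\ge b(\mathbf k_y,N_y,\beta_y)$, the minimum in step 4 has this expansion too.

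The limit of the joint confidence follows from (1) and Theorem 2.2. □

## IV. Comparison with bounds based on the support count

Fix $c_0,c_1$ and $\beta\in(0,1)$. We consider class 0, the other class being symmetric. A *table* is a family of nondecreasing maps $e_m:\{0,\dots,m+1\}\to[0,1]$. It is *valid* if
$$\mathsf P[R_0>e_{N_0}(\mathbf k_0)\mid N_0,N_1]\le\beta$$
for all dimensions, initial pairs, distributions with a density, and class sizes. Validity is required only for Algorithm A, which is less than the general results [4], [6], [11] provide.

Say that a table *has constant $z$ at* $\rho\in(0,1)$ if, for some distribution with $\pi_0=1/2$ and $\rho_0=\rho$,
$$e_{N_0}(\mathbf k_0)\le\mathbf k_0/N_0+(z+o_P(1))\,\sigma_0/\sqrt{N_0}.$$
All sufficiently small $\rho$ occur within the scope of Theorem 2.1(ii). To see this, let $(f_0,f_1)$ equal $(\theta/2,(1-\theta)/2)$ on $[0,1)$ and the reverse on $[1,2)$. Then $\rho_0$ is positive, continuous in $\theta\in(0,1)$, and tends to zero with $\theta$. Algorithm C attains the constant $z_\beta$ on all these distributions.

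*Theorem 4.1:* A valid table has constant $z_\beta$ at no more than one value of $\rho$. Moreover, for every finite $z$, it fails to have constant $z$ at every sufficiently small $\rho$. The same holds for tables evaluated at $s_0$ instead of $\mathbf k_0$.

*Proof:* We first show that, for $m\ge c_0$ and $l=\lfloor m/c_0\rfloor$, validity implies
$$\mathsf P\big[U_{(c_0k)}>e_m(c_0k)\text{ for some }1\le k\le l\big]\le\beta.\tag{11}$$
This is the analogue, for Algorithm A itself, of the sharpness part of [4, Theorem 1].

Take a large integer $H$ and put $t_k=\lceil He_m(c_0k)\rceil+m$. Choose points $\mathsf I_1,\dots,\mathsf I_{l+1},\mathsf O_1,\dots,\mathsf O_H$ whose squared distances are $S+\lambda$, where
$$\lambda(\mathsf I_k,\mathsf O_j)=k+\frac jH,\qquad \lambda(\mathsf I_k,\mathsf I_{k'})=k+\frac{t_k+1/2}H\ \ (k<k'),\qquad\lambda(\mathsf O_j,\mathsf O_{j'})=l+3\ \ (j\ne j').$$
For large $S$, such points exist in $\mathbb R^{l+H}$: after scaling, the required Gram matrix is close to the positive definite Gram matrix of a regular simplex.

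Replace each point by a ball of a common radius, called a *site*. Take the radius so small that all strict inequalities between distances are preserved, and that distances within a site are the smallest. Let class 1 be uniform on the $\mathsf I$-sites and class 0 uniform on the $\mathsf O$-sites. Start in $\mathsf I_1$ with label 1, and condition on $N_0=m$ and on $N_1$.

Suppose that every $\mathsf I$-site receives at least $c_1$ points, and that the points of class 0 fall in distinct sites, with indices $J_1<\dots<J_m$. Inductively, while the algorithm runs, the $k$th ball with label 1 ($k\le l$) is centered in $\mathsf I_k$. It covers $\mathsf I_k$ and all $\mathsf O_j$ with $j<J_{c_0k}$, and its boundary point is in $\mathsf O_{J_{c_0k}}$. There are two cases.

- If $J_{c_0k}\le t_k$, this ball misses the later $\mathsf I$-sites. The next ball has its boundary point in $\mathsf I_{k+1}$. It meets no later $\mathsf I$-site, and no $\mathsf O$-site except its own. The induction continues.
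- If $J_{c_0k}>t_k$, this ball covers all later $\mathsf I$-sites, so the next ball is $\mathbb R^d$ with label 0. Then $\mathbf k_0=s_0=c_0k$. The earlier balls with label 0 met only $k-1$ of the $\mathsf O$-sites, so $R_0\ge(J_{c_0k}-k)/H>e_m(c_0k)$.

The table therefore fails whenever $J_{c_0k}>t_k$ for some $k\le l$. Represent $J_i$ as $\lceil HU_{(i)}\rceil$. Letting $N_1\to\infty$ and then $H\to\infty$ proves (11).

Now suppose that the table has constant $z$ at distinct values $\rho^{(1)},\dots,\rho^{(p)}$. Couple the $p$ experiments so that they have the same $N_0$. With probability tending to one, all their defining inequalities hold together. By Theorem 2.2, there is then a sequence of values $m\to\infty$, with integers $k_i$, such that $k_i/m\to\rho^{(i)}$ and
$$e_m(k_i)\le k_i/m+(z+o(1))\sqrt{\rho^{(i)}(1-\rho^{(i)})/m},\qquad i=1,\dots,p.$$
By monotonicity, we may round each $k_i$ down to a multiple of $c_0$. Passing to the limit in (11) gives
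$$\mathsf P\big[\max_iZ_i>z\big]\le\beta,\tag{12}$$
where the $Z_i$ are jointly normal and standard. The correlation corresponding to two values $\rho<\rho'$ is
$$\sqrt{\frac{\rho(1-\rho')}{\rho'(1-\rho)}}<1 .$$

For $p=2$ and $z=z_\beta$, inequality (12) is impossible. This proves the first claim. If the table had constant $z$ at arbitrarily small values, we could choose $p$ of them with all correlations arbitrarily close to zero. The left side of (12) would approach $1-\Phi(z)^p$, where $\Phi$ is the standard normal distribution function. This exceeds $\beta$ for large $p$, which proves the second claim. Every step applies unchanged with $s_0$ in place of $\mathbf k_0$. □

As an illustration, take $\beta_1=10^{-3}$ and a limiting sensitivity of 95%, the target discussed in [7]. The margin of [7] is of order $\sqrt{(\ln N_1)/N_1}$. The smallest constant additive margin for ordered rules [4, Section 3.1] is asymptotic to $\sqrt{\ln(1/\beta_1)/(2N_1)}\approx1.86/\sqrt{N_1}$. The margin in (1) is about $0.67/\sqrt{N_1}$, and attaining it requires no advance knowledge of the limiting sensitivity.

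## V. Conclusions

For overlapping classes with a density and a finite $d$th logarithmic moment, the training set of the ball classifier certifies its sensitivity and specificity as precisely, to first order, as a second sample of the same size. The certificates are valid in finite samples under the density assumption alone, and they never exceed those of [7]. No monotone, dimension-free function of the class size and the support count has the same precision.

The gain proved here is asymptotic, with the dimension and tuning fixed, and we report no experiments. The pilot rule was designed to cover arbitrary densities, and on small data sets Algorithm C may return the bounds of [7] or be weaker than a table calibrated as in [4]. The proof of validity applies to any sequentially chosen pilot and any window computed from it, which leaves room for rules tuned to small samples. For classes that do not overlap, we have shown no gain over [7], and the best attainable margin remains open.
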